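# A Second-Moment Analysis of Multi-Resolution Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision replaces hand labels with votes from noisy sources, whose accuracies and correlations must be learned without ground truth. For sequential data, Sala et al. bound the error of this step using matrix concentration and a perturbation analysis of two linear systems. We prove their bound with one scalar inequality, the variance of a sample mean, and Parseval's identity. The same argument covers accuracies and correlations, with or without parameter reduction. It lowers the leading constant from more than 160 to 7 and removes a factor $4^T$ from the general bound for sequences of length $T$. We read the hypotheses as the original proof uses them, and show that the printed statement is false under the literal reading.

## 1 Introduction

Hand-labeling video or sensor data is costly, so practitioners often write heuristics that vote on frames, windows, or whole scenes. Combining these votes requires knowing how reliable each heuristic is. The Dugong framework of Sala et al. [1] learns this from agreement rates alone.

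Its main guarantee [1, Theorem 1] concerns $m$ sources and $n$ unlabeled sequences of length $T$. With parameter reduction, the estimated accuracy parameters satisfy

$$
\mathbb E\|\hat\mu-\mu^*\|\le \sqrt{mT}\,\frac{24}{p_{\min}b^*_{\min}}\,\|B_{2T}^{-1}\|\,\|M^\dagger\|\left(\sqrt{\frac{18\log 12}{n}}+\frac{2\log 12}{n}\right). \tag{1}
$$

The correlation parameters $\hat\phi$ satisfy the same bound with $mT$ in place of $\sqrt{mT}$ and a larger matrix $B$. Here $M$ and $B$ are the matrices of the two linear systems that the algorithm solves.

The difficulty is that the estimator is a nonlinear function of the observed moments. The original proof applies the matrix Bernstein inequality in dimension $3\cdot 2^T$. It then carries the error through several changes of norm, a logarithm, the first system, an exponential, and the second system. An induction and a rank argument justify the second system.

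We replace these steps with two observations.

1. The first system outputs the square root of a ratio of three sample means. After truncation to $[-1,1]$, its error is at most four times their largest relative error, *on every sample*. A variance computation then bounds its mean squared error.
2. The second system is Fourier inversion on the cube. The squared error of a whole probability table is therefore the *average* squared error of its moments.

**The statement being proved.** The proof in [1] differs from the printed theorem in three respects. It uses $b^*_{\min}$ as a lower bound on pairwise agreement moments, although the text introduces it as a bound on individual accuracies. It treats the recovered signs as correct. It also takes $n$ to be sufficiently large.

We prove (1) under this reading, with an explicit threshold on $n$, and we also allow signs to be estimated from the data. For the truncated estimator with correct signs, we prove it for every $n$. Appendix C gives a counterexample to the printed statement for each of the three discrepancies.

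## 2 Weak Supervision over Sequences

### 2.1 Problem Setup

We observe the votes of $m$ sources on $n$ i.i.d. sequences. Each sequence has a hidden label vector $Y$. The distribution of $Y$ is a known prior whose entries are at least $p=p_{\min}>0$. Source $j$ casts a vector $\lambda_j$ of at most $T$ votes, one for each task in its coverage set $\tau_j$. As in the algorithm and proof of [1], votes and labels lie in $\{-1,1\}$.

### 2.2 Label Model

Let $D=(\Lambda,Y')$ be a list of $d$ variables, where $\Lambda$ consists of votes and $Y'$ of labels. Its *table* is the array

$$\theta(z,w)=P(\Lambda=z\mid Y'=w).$$

The accuracy vector $\mu^*$ concatenates the $m$ tables of the lists $(\lambda_j,Y_{\tau_j})$. The correlation vector $\phi^*$ concatenates the tables of $(\lambda_j,\lambda_k,Y_{\tau_j\cup\tau_k})$ over correlated pairs, of which there are at most $m^2$.

We use the Euclidean norm for vectors and the spectral norm for matrices. Our upper bounds also hold if the parameters are arranged as matrices, since the spectral norm is at most the Frobenius norm.

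### 2.3 Parameter Reduction

The reduced model has one accuracy table per vote and one correlation table per correlated pair of votes. Thus $\mu^*$ has at most $mT$ tables and $\phi^*$ has at most $(mT)^2$. Tables known to be equal may be tied, by replacing their separate estimates with a fixed convex combination.

## 3 Estimating the Label Model

### 3.1 The Estimation Algorithm

We restate Algorithm 1 of [1] for one table. For $S\subseteq\{1,\dots,d\}$, write

$$\chi_S(x)=\prod_{i\in S}x_i,\qquad c_S=\mathbb E\,\chi_S(D).$$

The algorithm estimates every moment $c_S$ and then converts moments into probabilities. If $S$ contains no votes, $\hat c_S=c_S$ is read from the prior. If it contains only votes, $\hat c_S$ is a sample mean. The remaining moments come from the first system.

#### 3.1.1 From Agreements to Products

Write $\chi_S(D)=L_1y$, where $L_1$ is a product of votes and $y$ is a product of labels. The dependency structure supplies two more products of votes, $L_2$ and $L_3$, such that $L_1y$, $L_2y$, $L_3y$ are pairwise independent. Put $a_k=\mathbb E[L_ky]$, so that $c_S=a_1$. Since $y^2=1$,

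$$b_{kl}:=\mathbb E[L_kL_l]=a_ka_l\qquad(k\ne l).$$

Let $\hat b_{kl}$ be the sample mean of $L_kL_l$. The first system consists of the three equations $\log\hat a_k^2+\log \hat a_l^2=\log\hat b_{kl}^2$, and $M$ is its coefficient matrix. Its solution gives $\hat c_S=\hat a_1$ with

$$
|\hat a_1|=\sqrt{\bigl|\hat b_{12}\hat b_{13}/\hat b_{23}\bigr|}. \tag{2}
$$

A separate rule chooses the sign. If some $\hat b_{kl}$ vanishes, the system is undefined and we set $\hat a_1=0$. The *truncated* estimator additionally projects $\hat a_1$ onto $[-1,1]$.

Like the proof in [1], we work with groups of three. Appendix B.2 treats larger groups.

#### 3.1.2 From Products to Joints

Let $H$ be the $2^d\times2^d$ matrix with entries $H_{S,x}=\chi_S(x)$. It is the $d$-th Kronecker power of $\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$. The second system is

$$
B_d\,\hat e=\tfrac12(\mathbf 1+\hat c),\qquad B_d=\tfrac12(H+\mathbf 1\mathbf 1^{\mathsf T}). \tag{3}
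$$

The output is $\hat\theta(z,w)=\hat e(z,w)/P(Y'=w)$.

**Assumptions.** For each moment estimated through (2), let

$$\varepsilon=\max_{k<l}\,\bigl|\hat b_{kl}/b_{kl}-1\bigr|.$$

We assume the following for all such moments, with common constants $b\in(0,1]$ and $\eta\in(0,\frac12]$.

- *Independence.* Products $L_2,L_3$ as above are available.
- *Signal.* Each $|b_{kl}|$ is at least $b=b^*_{\min}$.
- *Sign recovery.* The chosen sign is correct whenever $\varepsilon\le\eta$.

If signs are taken as correct, as in the sampling analysis of [1], the last assumption holds with $\eta=\frac12$. The sufficient condition for sign recovery stated in [1] also implies it for some $\eta>0$ (Appendix B.1).

### 3.2 Theoretical Analysis: Scaling of the Error

**Theorem 1.** *Under the assumptions above, suppose that either*

- *(a) the estimator is truncated, $\eta=\frac12$, and $n\ge1$ is arbitrary; or*
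- *(b) $n\eta^2b^2\ge4\log(5n)$, with or without truncation.*

*Then, with parameter reduction,*

$$
\mathbb E\|\hat\mu-\mu^*\|\le\frac{7\sqrt{mT}}{p\,b\sqrt n},\qquad
\mathbb E\|\hat\phi-\phi^*\|\le\frac{7\,mT}{p\,b\sqrt n}.
$$

*In particular, (1) and its counterpart for $\phi$ hold.*

**Interpreting the Theorem.** Case (b) contains the result of [1] for the unmodified algorithm and says how large $n$ must be. Case (a) removes the restriction on $n$, and its proof uses no concentration inequality.

The size of a table never enters the argument. Without parameter reduction, the same bounds hold with $m$ in place of $mT$, whereas the general accuracy bound [1, Theorem 2] carries an extra factor $4^T$. Sequence length can still affect the error through $p$ and $b$.

If one knows only that every $|a_k|\ge\beta$, the theorem applies with $b=\beta^2$. For $\beta\ge0.05$, this gives (1) even with the printed meaning $b^*_{\min}=\beta$. As $\beta\to0$, no estimator can improve on the rate $\beta^{-2}$ (Appendix C).

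## 4 Related Work

The model, the algorithm, and the Hadamard form of $B_d$ are due to Sala et al. [1]. Recovering three accuracies from pairwise agreements is an older idea, used in crowdsourcing by Joglekar et al. [2].

The closest analysis is that of Bonald and Combes [3], for independent workers with one reliability parameter each. They use formula (2), prove a deterministic stability bound for small moment errors, and combine it with concentration inequalities to obtain a high-probability guarantee. Our inequality (5) is a relative-error version of that kind of stability bound. Our first two counterexamples adapt their hard instances, and our sum-based sign rules use their identity. Their results do not address the joint tables of correlated or multi-resolution sources.

Later work brought closed-form triplet estimators into weak supervision. Fu et al. [4] bound the expected parameter error for Ising models with small cliques and abstentions, with a factor $\beta^{-5}$. Chen et al. [5] study misspecification and obtain bounds with $o(1/n)$ remainders.

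Parseval's identity on the cube is standard [6], as is truncating an estimator to its known range. Our contribution is to combine them so that the guarantee of [1] reduces to the variances of three sample means.

## 5 Conclusion

The error bound for multi-resolution weak supervision follows from two facts. Every moment is estimated with mean squared error at most $49/(nb^2)$, and the squared error of a joint distribution is the average over its moments. The dependence on the number of sources and the sequence length comes from counting tables.

## A Glossary

| Symbol | Meaning |
|---|---|
| $n,m,T$ | Number of sequences, number of sources, sequence length |
| $D,d$ | The variables of one table, and their number |
| $e,\theta$ | Joint distribution of $D$, and its conditional table |
| $c_S$ | Mean of the product of the variables indexed by $S$ |
| $a_k,b_{kl}$ | Hidden accuracies and observable agreement moments of a triplet |
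| $p,b$ | Lower bounds on prior entries and on absolute agreement moments |
| $\varepsilon$ | Largest relative error of a triplet's sample moments |
| $\eta$ | Relative error tolerated by the sign rule |

## B Proofs and Extended Analysis

We first bound the error of one moment. We then prove a statement for arbitrary tables and obtain Theorem 1 by counting.

**Lemma 1.** *In either case of Theorem 1, every moment satisfies $\mathbb E(\hat c_S-c_S)^2\le 49/(nb^2)$.*

**Proof.** A moment read from the prior has no error, and a sample mean of signs has variance at most $1/n$. It remains to treat (2). Bounding a maximum by a sum gives

$$
\mathbb E\,\varepsilon^2\le\sum_{k<l}\frac{\operatorname{Var}\hat b_{kl}}{b_{kl}^2}\le\frac{3}{nb^2}. \tag{4}
$$

Suppose that $\varepsilon\le\eta$. Then the sign is correct, and each ratio $\hat b_{kl}/b_{kl}$ lies in $[1-\varepsilon,1+\varepsilon]$. Since $a_1^2=b_{12}b_{13}/b_{23}$ and $\varepsilon\le\frac12$, before truncation we have

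$$
1-4\varepsilon\le\frac{1-\varepsilon}{1+\varepsilon}\le\frac{\hat a_1}{a_1}\le\frac{1+\varepsilon}{1-\varepsilon}\le1+4\varepsilon. \tag{5}
$$

Hence $|\hat a_1-a_1|\le4\varepsilon$. Truncation preserves this, because $a_1\in[-1,1]$.

*Case (a).* If $\varepsilon>\eta=\frac12$, then $|\hat a_1-a_1|\le2<4\varepsilon$. So $|\hat a_1-a_1|\le4\varepsilon$ on every sample, and (4) bounds the mean squared error by $48/(nb^2)$.

*Case (b).* The event $\varepsilon\le\eta$ contributes at most $48/(nb^2)$, as before. A nonzero $|\hat b_{23}|$ is at least $1/n$, so we always have $|\hat a_1|\le\sqrt n$ and $(\hat a_1-a_1)^2\le4n$. Hoeffding's inequality [7] says that the mean of $n$ i.i.d. signs deviates from its expectation by more than $t$ with probability at most $2e^{-nt^2/2}$. The event $\varepsilon>\eta$ therefore contributes at most

$$4n\cdot6e^{-n\eta^2b^2/2}\le\frac{24n}{(5n)^2}\le\frac1{nb^2}.\qquad\square$$

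**Theorem 2.** *Let $\theta$ concatenate $K$ tables of any sizes. In either case of Theorem 1,*

$$\mathbb E\|\hat\theta-\theta\|^2\le\frac{49K}{p^2b^2n}.$$

**Proof.** Fix one table, and let $e$ be the joint distribution of its $d$ variables.

*Population level.* By definition, $He=c$. Also $H^{\mathsf T}H=2^dI$, because

$$\sum_S\chi_S(x)\chi_S(x')=\prod_{i=1}^d(1+x_ix_i').$$

In both (3) and the system $H\hat e=\hat c$, the row $S=\emptyset$ says that $\mathbf 1^{\mathsf T}\hat e=1$. Given that row, the two systems coincide. So (3) has the unique solution $\hat e=H^{-1}\hat c$, and in particular $B_d$ is invertible.

*Sampling level.* Orthogonality and Lemma 1 give

$$
\|\hat e-e\|^2=2^{-d}\sum_S(\hat c_S-c_S)^2,\qquad\text{so}\qquad \mathbb E\|\hat e-e\|^2\le\frac{49}{nb^2}. \tag{6}
$$

Dividing entries by $P(Y'=w)\ge p$ multiplies this bound by at most $p^{-2}$. Tying preserves it, by convexity of the squared norm. Summing over the tables completes the proof. $\square$

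**Proof of Theorem 1.** Apply Theorem 2 and Jensen's inequality, with $K\le mT$ for $\mu$ and $K\le(mT)^2$ for $\phi$.

For the comparison with (1), we have $24\sqrt{18\log12}>160$, so it suffices that the matrix norms are at least 1. First, $M^{\mathsf T}M=I+\mathbf 1\mathbf 1^{\mathsf T}$ gives $\|M^\dagger\|=1$. Second, let $u$ be the coordinate vector of the point $(1,\dots,1)$, and put $v=2^{1-d}\mathbf 1-u$. Then $\|v\|=1$ and $B_dv$ is the coordinate vector of $S=\emptyset$. Hence $\|B_d^{-1}\|\ge1$ for every $d$. $\square$

The remaining material discusses the hypotheses and is not needed for this proof.

### B.1 Sign Recovery

The sufficient condition in [1] is that the accuracies of the companion sources have positive sum, that is, $a_2+a_3>0$. Since $b_{12}+b_{13}=a_1(a_2+a_3)$, we can use the sign of $\hat b_{12}+\hat b_{13}$. This sum has error at most $\varepsilon|a_1|(|a_2|+|a_3|)$. Our assumption therefore holds with $\eta$ equal to the minimum, over the triplets used, of

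$$\frac{a_2+a_3}{2(|a_2|+|a_3|)}.$$

The same rule works with more companions.

If the condition holds for all three members of each triplet, we can take $\eta=\frac12$. Indeed, at most one $a_k$ is then negative, so $a_1<0$ exactly when $b_{12}$ and $b_{13}$ are both negative. Their sample versions have the correct signs whenever $\varepsilon\le\frac12$.

Finally, suppose only that $a_1+a_2+a_3>0$. Then $a_1$ has the sign of $b_{12}b_{13}/b_{23}+b_{12}+b_{13}$, as in [3]. This expression is nonzero and continuous at the true moments, so some $\eta>0$ works.

### B.2 Larger Groups

Suppose the first system is solved by least squares over $g\ge3$ pairwise independent variables $L_ky$, with $\varepsilon$ now the maximum over all pairs. Put $q_{kl}=\log\hat b_{kl}^2$. Since $M^{\mathsf T}M=(g-2)I+\mathbf 1\mathbf 1^{\mathsf T}$, the normal equations give

$$\log\hat a_1^2=\frac{\sum_{k>1}q_{1k}}{g-1}-\frac{\sum_{1<k<l}q_{kl}}{(g-1)(g-2)}.$$

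This is the average of $(q_{1k}+q_{1l}-q_{kl})/2$ over $1<k<l$. Thus $|\hat a_1|$ is the geometric mean of the triplet estimates, and it is still at most $\sqrt n$.

Let $\bar\varepsilon$ be the average of the maximal relative errors of these triplets. By convexity, it satisfies (4). When $\varepsilon\le\eta$, inequality (5) and the AM–GM inequality bound both $\hat a_1/a_1$ and its reciprocal by $1+4\bar\varepsilon$. Hence $|\hat a_1-a_1|\le4\bar\varepsilon$. Moreover, $P(\varepsilon>\eta)\le g^2e^{-n\eta^2b^2/2}$.

The two displayed bounds of Theorem 1 therefore hold for every $g$, with the same constant, once $n\eta^2b^2\ge4\log(2gn)$. They imply (1) with the value $\|M^\dagger\|=1$ stated in [1, Theorem 2].

## C Limits of the Printed Statement

Take $T=1$ and a uniform label $y$. Let $\lambda_j=yA_j$, where the signs $A_j$ have means $a_j$ and are independent of each other and of $y$. Then $p=\frac12$ and $\mu_j(z,w)=(1+zwa_j)/2$. Two such models satisfy $\|\mu-\mu'\|=\|a-a'\|$.

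**Proposition 1.** *The following hold in this family.*

1. *Let $0<\beta\le\frac14$ and $n\ge\beta^{-4}$. Every estimator has expected error at least $1/(72\beta^2\sqrt n)$ on some three-source model with all $a_j\ge\beta$. Hence (1) fails with $b^*_{\min}=\beta$ when $\beta$ is small.*
2. *For every $n$, every estimator has expected error at least $\frac14$ on some four-source model with $b\ge\frac1{64}$ and positive companion sums. Hence the sum condition alone cannot give (1) for all $n$.*
3. *Without truncation, (1) fails for some $m$ and $n$, even with correct signs and $b^*_{\min}=b$.*

**Proof.** Parts 1 and 2 adapt the instances of [3] and use Le Cam's two-point argument. Suppose the two sample distributions have total variation distance at most $\frac12$. Integrate

$$\|\hat\mu-\mu\|+\|\hat\mu-\mu'\|\ge\|a-a'\|$$

against their pointwise minimum, which has mass at least $\frac12$. It follows that one of the two expected errors is at least $\|a-a'\|/4$.

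*Part 1.* Put $\delta=1/(3\beta^2\sqrt n)\le\frac13$ and $s=\sqrt{1+\delta}$. Take

$$a=(\tfrac12,\beta,\beta),\qquad a'=(\tfrac1{2s},s\beta,s\beta).$$

All these accuracies lie in $[\beta,\frac12]$. A vote vector $z$ has probability

$$\tfrac18\Bigl(1+\sum_{k<l}b_{kl}z_kz_l\Bigr)\ge\tfrac1{32}.$$

Only $b_{23}$ differs between the models, by $\beta^2\delta$. So the one-sample divergence satisfies $\chi^2\le4\beta^4\delta^2=4/(9n)$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ [8] bound the total variation distance for $n$ samples by $\sqrt{n\chi^2/2}<\frac12$. Finally,

$$\|a-a'\|\ge\frac{\delta}{2s(s+1)}\ge\frac\delta6.$$

*Part 2.* Put $\delta=1/(8n)$ and $v=\frac14(1,1,-1,-1)$. Take $a=v+\delta\mathbf 1$ and $a'=-v+\delta\mathbf 1$. Give each source one companion from $\{1,2\}$ and one from $\{3,4\}$. In both models, every companion sum equals $2\delta>0$ and every accuracy has magnitude at least $\frac18$.

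Because $y$ is uniform, the votes have the same distribution under $a'$ as under $-a'=a-2\delta\mathbf 1$. Coupling the $4n$ signs separately bounds the total variation distance by $4n\delta=\frac12$. Since $\|a-a'\|=1$, the claim follows.

*Part 3.* Use $m/3$ disjoint triplets, each with accuracies $(1,n^{-1/4},n^{-1/4})$. Then $b=n^{-1/2}$, so the right side of (1) is at most $C\sqrt m$ for an absolute constant $C$.

Consider one triplet. For $1\le k\le\sqrt n$ with $k\equiv n\pmod 2$, Stirling's formula gives $P(n\hat b_{23}=k)\ge\kappa/\sqrt n$ for large $n$, where $\kappa>0$ is absolute. By Hoeffding's inequality, $\hat b_{12}$ and $\hat b_{13}$ are both at least $n^{-1/4}/2$, except with probability at most $4e^{-\sqrt n/8}$. Summing over these $k$,

$$\mathbb E\,\hat a_1^2\ge\sum_k\Bigl(\frac{\kappa}{\sqrt n}-4e^{-\sqrt n/8}\Bigr)\frac{\sqrt n}{4k}=\Omega(\log n).$$

We can therefore fix $n$ with $\mathbb E(\hat a_1-1)^2>3C^2$. By the identity in (6), $\|\hat\mu-\mu^*\|^2$ is at least a sum of $m/3$ independent copies of $(\hat a_1-1)^2$. The law of large numbers and Fatou's lemma now give

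$$\liminf_{m\to\infty}\,m^{-1/2}\,\mathbb E\|\hat\mu-\mu^*\|>C.\qquad\square$$
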